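\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Hel}{D_{\mathrm{H}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Query Complexity of Sampling with an $L^2$-Accurate Score\\ under the Log-Sobolev Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
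\maketitle

\begin{abstract}
Score matching controls the error of a score estimator in $L^2$, while stable guarantees for Langevin sampling require a sub-Gaussian error. We determine the cost of sampling when only the $L^2$ error $\eps$ is small. The target is an $L$-smooth distribution on $\R^d$ with log-Sobolev constant $\alpha$, and $\kappa=L/\alpha$. Such an estimator alone is known not to determine the target, so the sampler also receives one data point and must produce an independent one. We show that in high dimension this takes $\widetilde\Theta(\kappa d^{1/4})$ score evaluations. Our algorithm needs no regularity of the estimator, and its error floor $\widetilde O(\eps/\sqrt\alpha)$ in total variation is optimal up to a logarithm. Our lower bound holds for every algorithm, even when the estimator is a Lipschitz gradient field that is exact outside a set of superpolynomially small probability. It follows that the recent samplers with $d^{o(1)}$ exact gradient queries cannot be made robust to $L^2$ error. We also show that $\widetilde\Omega(d^{1/4})$ sequential rounds are necessary, already for strongly log-concave targets with $\kappa=2$.
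\end{abstract}

\section{Introduction}

A basic way to generate data is to estimate the score $s_\nu=\nabla\log\nu$ of the data distribution $\nu$ and use the estimate in a Langevin algorithm. Yang and Wibisono~\cite{YW22} analyzed this Inexact Langevin Algorithm (ILA) for smooth targets that satisfy a log-Sobolev inequality (LSI). They proved a stable bound in KL divergence when the squared score error has a bounded moment generating function (MGF). They asked what can be proved under an $L^2$ bound, which is the quantity that score matching minimizes.

An $L^2$ bound says nothing about the estimator away from the typical set of $\nu$. The sampler must therefore be given a point of that set, and it must then travel without relying on the score elsewhere. This paper determines how fast it can travel. With exact scores, the cost of sampling is now known to be subpolynomial in the dimension. With $L^2$-accurate scores, we show that it is polynomial and that the exponent is $1/4$.

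\subsection{Related work}

Cao, Chen, Sridharan and Wu~\cite{CCSW26} showed that Langevin dynamics can fail under exponentially small $L^p$ error, when started from a Gaussian or from the samples used for training. Gu, Tian, Yang and Zhu~\cite{GTYZ26} showed that no algorithm with access only to such an estimator can succeed. On the positive side, Lee, Lu and Tan~\cite{LLT22} showed that ILA tolerates $L^2$ error from a warm start, with $\widetilde O(\kappa^2d)$ steps. Initialization at data points is studied in~\cite{KV24,KLV25}. Underdamped correctors inside diffusion samplers tolerate $L^2$ error with dimension dependence $d^{1/2}$~\cite{CCL23} and $d^{5/12}$~\cite{GCC25}.

With exact gradients, $d^{1/4}$ is the classical scaling of Hamiltonian Monte Carlo on product targets~\cite{BPR13}. It also appears in the proximal bouncy particle sampler, and the smoothed Picard method goes below it~\cite{C26}. OpenAI~\cite{OAI26} then proved that $d^{o(1)}$ queries suffice for well-conditioned log-concave targets, and Guo et al.~\cite{GYH26} extended this to LSI with nearly linear dependence on $\kappa$. Zhou and Suzuki~\cite{ZS26} proved a superpolylogarithmic lower bound in $d$, and a lower bound $\Omega(\kappa)$ under LSI. In parallel, polylogarithmically many rounds suffice at fixed $\kappa$~\cite{ACV24}, and $\Omega(\log d)$ are necessary~\cite{Dog26}.

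Diffusion models use scores at all noise levels, which is a different oracle. For that oracle and general targets, the complexity is $\widetilde\Theta(\sqrt d)$ when the scores are accurate enough~\cite{XP26,WZ26}.

\subsection{Contributions}

Our results are as follows; see also Table~\ref{tab}.
\begin{enumerate}
\item We give an algorithm that turns one sample of $\nu$ into an independent one, up to total variation error $\delta+\widetilde O(\eps/\sqrt\alpha)$. It uses $\widetilde O(\kappa d^{1/4})$ evaluations when $d\ge(\kappa/\delta^2)^4$ (Theorem~\ref{thm:upper}). The estimator can be any measurable vector field.
\item We prove that every algorithm needs $\widetilde\Omega(\kappa d^{1/4})$ evaluations (Theorem~\ref{thm:lower}). The rate is thus tight in $\kappa$ and $d$ simultaneously.
\item We prove that parallel evaluation does not reduce the dimension dependence: $\widetilde\Omega(d^{1/4})$ rounds are needed even with polynomially many queries per round.
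\item We deduce a barrier for \emph{exact} gradients. A sampler that evaluates them only at points whose laws are warm with respect to $\nu$ needs $\widetilde\Omega(\kappa d^{1/4})$ queries (Corollary~\ref{cor}).
\end{enumerate}

\begin{table}[ht]
\caption{Score evaluations under LSI and smoothness, at fixed accuracy and in high dimension. Logarithms are omitted, and the bounds for ILA take the estimator to be $O(L)$-Lipschitz.}\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Score error & Initialization & Complexity & Reference\\
\hline
none & cold & at most $\kappa\, d^{o(1)}$ & \cite{OAI26,GYH26}\\
MGF & cold & at most $\kappa^2d$ & \cite{YW22}\\
$L^2$ & cold & impossible & \cite{GTYZ26}\\
$L^2$ & warm & at most $\kappa^2d$ & \cite{LLT22}\\
$L^2$ & warm, or one sample & exactly $\kappa\, d^{1/4}$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
\hline
\end{tabular}
\end{center}
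\end{table}

\section{Problem setting}

The target is $\nu\propto e^{-f}$ on $\R^d$, with score $s_\nu=-\nabla f$.

\subsection{Sampling with an inexact score and one data point}

An algorithm receives a point $X_0$, evaluates a fixed estimator $s\colon\R^d\to\R^d$ at adaptively chosen points, and outputs $\hat X$. It may be randomized, and its computation between queries is unrestricted but measurable. For $X_0\sim\nu$, its error is
\begin{equation}\label{eq:err}
\err=\TV\big(\Law(X_0,\hat X),\,\nu\otimes\nu\big)=\E_{x\sim\nu}\,\TV\big(\Law(\hat X\mid X_0=x),\,\nu\big).
\end{equation}
One can think of $X_0$ as a data point that was held out when $s$ was trained. Returning $X_0$ has error one. If the algorithm is instead given a warm start $X_0\sim\rho_0\le M\nu$, then~\eqref{eq:err} gives $\TV(\Law(\hat X),\nu)\le M\cdot\err$.

\subsection{Notations and definitions}

We write $H_\nu(\rho)=\int\rho\log\frac\rho\nu$ for KL divergence and $R_{2,\nu}(\rho)=\log\int\rho^2/\nu$ for R\'enyi divergence of order two. The squared Hellinger distance is $\Hel^2(\rho,\nu)=1-\int\sqrt{\rho\nu}$. It is jointly convex and at most $\min\{1,H_\nu(\rho)\}$, and $\Hel$ is a metric. We put $\gamma_c=\N(c,I_d)$ and $\gamma=\gamma_0$. Matrices carry the operator norm. The symbols $C$ and $\lesssim$ stand for absolute constants. A tilde hides powers of $\log(\kappa d/\delta)$, where $\delta$ is the desired accuracy.

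\subsection{Assumptions}

\begin{assumption}[LSI]\label{a:lsi}
For every distribution $\rho$, $H_\nu(\rho)\le\frac1{2\alpha}\E_\rho\|\nabla\log\frac\rho\nu\|^2$.
\end{assumption}
\begin{assumption}[$L$-smoothness]\label{a:smooth}
$\nabla f$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[$L^2$ error]\label{a:l2}
$s$ is measurable and $\E_\nu\|s-s_\nu\|^2\le\eps^2$.
\end{assumption}
The constants $\alpha$ and $L$ are known to the algorithm. Necessarily $\kappa=L/\alpha\ge1$.

\section{Main results}

\subsection{An algorithm that stays in the typical set}

The outer loop is the proximal sampler~\cite{LST21,CCSW22}, which draws $Y\sim\N(X,\eta I_d)$ and then redraws $X$ from its conditional law given $Y$. The current $X$ already has this conditional law, so the inner loop only has to forget it. It does so by alternating two reflections, as in over-relaxation~\cite{Adl81}. The pattern of a reflection followed by a Hamiltonian half-turn follows the proximal bouncy particle sampler~\cite{C26}. In place of bounces we use a quadrature rule whose centered error is absorbed by Gaussian noise. Such absorption is also used in~\cite{DNR23,OAI26}.

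\paragraph{Parameters}
Let $\delta\in(0,\frac12]$. Fix a small absolute constant $\lambda\le\frac1{16}$ and then a large absolute constant $C_0$. Set
\begin{gather*}
\Lambda=C_0\log\frac{\kappa d}\delta,\qquad \frac1h=\Lambda\max\Big\{d^{1/4},\Big(\frac{\kappa d}{\delta^2}\Big)^{1/5}\Big\},\qquad a=\sqrt{1-h^2},\\
\eta=\lambda/L,\qquad K=\lceil\kappa\Lambda\rceil,\qquad n=\lceil\Lambda/h\rceil,\qquad\sigma=\delta\sqrt{\eta/d}.
\end{gather*}
Lemma~\ref{lem:quad} gives $m\lesssim\Lambda^2$ nodes $t_i\in[-1,1]$ and positive weights $\omega_i$ with
\begin{equation}\label{eq:quad}
\sum_{i=1}^m\omega_i=2,\qquad \Big|\sum_{i=1}^m\omega_it_i^j-\int_{-1}^1t^j\,dt\Big|\le h^2\quad\text{for all integers }j\ge0.
\end{equation}
Put $t_0=-1$, $\bar\omega_0=1-e^{-h}$, and $\bar\omega_i=e^{-h}\omega_i$ for $i\ge1$.

\paragraph{Algorithm}
For $k=0,\dots,K$, do the following.
\begin{enumerate}
\item Draw $Y=Y_k\sim\N(X_k,\eta I_d)$ and $p\sim\gamma$. With $x=(X_k-Y)/\sqrt\eta$, set $(u,w)=(ax-hp,\ hx+ap)$.
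\item Repeat the following step $n$ times. Write $\hat G(q)=-h\sqrt\eta\,s\big(Y+\sqrt\eta(au+hq)\big)$, draw independent $z,v,\xi\sim\gamma$, and set
\begin{align}
c&=-\hat G\big(z-\hat G(w)\big),\qquad q_i=c+t_i(w-c)+\sqrt{1-t_i^2}\,v,\notag\\
w^+&=-e^{-h}w-\sum_{i=0}^m\bar\omega_i\hat G(q_i)+\sqrt{1-e^{-2h}}\,\xi,\label{eq:update}\\
(u,w)&\leftarrow\big((1-2h^2)u+2ah\,w^+,\ \ 2ah\,u-(1-2h^2)w^+\big).\label{eq:reflect}
\end{align}
\item Set $X_{k+1}=Y+\sqrt\eta(au+hw)$.
\end{enumerate}
Output $\hat X\sim\N(X_{K+1},\sigma^2I_d)$.

Update~\eqref{eq:update} is close to a reflection of $w$. Together with~\eqref{eq:reflect} it rotates the pair $(u,w)$ by an angle of about $2h$. Hence about $1/h$ steps suffice to forget the starting point, where a random walk would need $1/h^2$.

\begin{theorem}[Upper bound under $L^2$ error]\label{thm:upper}
Under Assumptions~\ref{a:lsi}--\ref{a:l2}, the algorithm makes
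\[O\Big(\Lambda^5\big(\kappa d^{1/4}+\kappa^{6/5}d^{1/5}\delta^{-2/5}\big)\Big)\]
evaluations of $s$, and $\err\le\delta+C\Lambda\,\eps/\sqrt\alpha$. If $d\ge(\kappa/\delta^2)^4$, the number of evaluations is $\widetilde O(\kappa d^{1/4})$.
\end{theorem}

The main steps are below, and the complete proof is in Appendix~\ref{app:upper}.

\begin{proof}[Proof sketch of Theorem~\ref{thm:upper}]
Given $Y$, define
\[\Pi(u,w)\propto\exp\Big(-\tfrac12\|u\|^2-\tfrac12\|w\|^2-f\big(Y+\sqrt\eta(au+hw)\big)\Big),\]
and let $\pi$ be the conditional law of $w$ given $u$. Define $G$ like $\hat G$, with $s_\nu$ in place of $s$. Then $-\nabla\log\pi(w)=w+G(w)$. The map $G$ is $\lambda h^2$-Lipschitz in $w$ and $\lambda h$-Lipschitz in the parameter $u$.

The \emph{ideal algorithm} replaces~\eqref{eq:update} by half a period of Hamiltonian flow, followed by a short Langevin diffusion:
\begin{align}
\ddot w_\theta&=-w_\theta-G(w_\theta),& w_0&=w,\quad\dot w_0=v,\quad 0\le\theta\le\pi,\label{eq:ham}\\
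dV_t&=-(V_t+G(V_t))\,dt+\sqrt2\,dB_t,& V_0&=w_\pi,\quad w^+=V_h.\label{eq:diff}
\end{align}
Here $B_t$ is a standard Brownian motion. The ideal algorithm is exactly stationary, and it mixes.

\begin{lemma}\label{lem:ideal}
Run the ideal algorithm from $X_0\sim\nu$. Before each inner step, $(u,w)\sim\Pi$ given $Y$, and $Y+\sqrt\eta(au+hw)\sim\nu$. The output satisfies $\err\le\delta/2$.
\end{lemma}

The central estimate compares one step of the two algorithms. It rests on the fact that, when $h\ll d^{-1/4}$, the law of every query is dominated by $\nu$ up to a constant factor and a small additive error.

\begin{lemma}\label{lem:step}
Fix $Y$ and $u$. Let $P_w$ and $\hat P_w$ be the laws of $w^+$ in the ideal and actual algorithms. Then
\[\E_{w\sim\pi}\Hel^2(P_w,\hat P_w)\lesssim h^6d+h^{-1}\E_\pi\|\hat G-G\|^2+me^{-\Lambda}.\]
\end{lemma}

These errors add up along the \emph{ideal} trajectory, by a classical inequality (see~\cite[Chapter~V]{JS03}).

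\begin{lemma}\label{lem:chain}
Let $P$ and $\hat P$ be laws of a finite sequence, with conditional laws $P_i$ and $\hat P_i$ for the $i$-th entry given the past. Then $\TV(P,\hat P)^2\le20\,\E_P\sum_i\Hel^2(P_i,\hat P_i)$.
\end{lemma}
Summing over the $(K+1)n$ inner steps gives the theorem.
\end{proof}

\begin{example}[The error floor is optimal up to the logarithm]
Let $\nu_\pm=\N(\pm\mu,\alpha^{-1}I_d)$ with $\alpha\|\mu\|=\eps\le\sqrt\alpha$. The estimator $s(x)=-\alpha x$ has error $\eps$ for both. Put $t=\eps/\sqrt\alpha$, and let $\Phi$ be the normal distribution function. For any algorithm, the two laws of $(X_0,\hat X)$ are within $\TV(\nu_+,\nu_-)=2\Phi(t)-1$ of each other. The two product laws are at distance $2\Phi(\sqrt2t)-1$. So for one of the targets, $\err\ge\Phi(\sqrt2t)-\Phi(t)\ge\eps/(20\sqrt\alpha)$.
\end{example}

\subsection{A matching lower bound}

The lower bound holds for estimators that are much better than Assumption~\ref{a:l2} requires.

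\begin{definition}[$b$-accurate instance]\label{def}
Let $\nu$ satisfy Assumptions~\ref{a:lsi} and~\ref{a:smooth}. The pair $(\nu,s)$ is $b$-accurate if $s=-\nabla\hat f$ for some $\hat f\in C^2$, and:
\begin{enumerate}
\item $\hat f=f$ on an open set of $\nu$-probability at least $1-e^{-3b}$;
\item Assumption~\ref{a:l2} holds with $\eps=e^{-b}\sqrt\alpha$;
\item $s$ is Lipschitz with constant $L_s\le L\sqrt{d/b}\,\log^4d$.
\end{enumerate}
A query at $x$ returns both $\hat f(x)$ and $s(x)$.
\end{definition}

\begin{theorem}[Lower bound under $L^2$ error]\label{thm:lower}
Fix $A\ge1$. Let $d\ge d_0(A)$ and $\log^2d\le b\le d^{0.9}$.
\begin{enumerate}
\item[(a)] Let $2\le\kappa\le d^A$. Every algorithm that makes at most
\[\frac{\kappa\,(d/b)^{1/4}}{\log^7d}\]
queries has $\err\ge1/5$ on some $b$-accurate instance with $L/\alpha\le\kappa$. If $\kappa\ge\log^5d$, this instance also has a warm start $\rho_0\le3\nu$ from which $\TV(\Law(\hat X),\nu)\ge2/5$.
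\item[(b)] Every algorithm that makes at most $d^A$ queries in at most $(d/b)^{1/4}/\log^2d$ adaptive rounds has $\err\ge0.99$ on some $b$-accurate instance with $\frac23I_d\preceq\nabla^2f\preceq\frac43I_d$.
\end{enumerate}
\end{theorem}

With $b=\log^2d$, the score error is smaller than any power of $1/d$, and the bound in (a) is $\widetilde\Omega(\kappa d^{1/4})$. The bound stays polynomial even for errors as small as $\exp(-d^{0.9})$. We describe the instances in Section~\ref{sec:hard} and prove the theorem in Appendix~\ref{app:lower}.

\paragraph{When the score is exact}
Because $\hat f=f$ on almost all of the mass, the theorem also restricts exact-gradient samplers that stay near equilibrium.

\begin{corollary}\label{cor}
Let $A,d,b,\kappa$ be as in Theorem~\ref{thm:lower}(a). Consider an algorithm that makes $N$ queries to the exact pair $(f,\nabla f)$. Suppose that for every target with $L/\alpha\le\kappa$, started from $X_0\sim\nu$, it has $\err\le1/6$ and the law $\mu$ of each query satisfies $R_{2,\nu}(\mu)\le b$. Then $N>\kappa(d/b)^{1/4}/\log^7d$.
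\end{corollary}
\begin{proof}
Suppose not, and take any $b$-accurate instance with $L/\alpha\le\kappa$. By Cauchy--Schwarz, each query leaves the open set of Definition~\ref{def} with probability at most $\sqrt{e^be^{-3b}}=e^{-b}$. Replacing $f$ by $\hat f$ therefore changes the error by at most $Ne^{-b}=o(1)$. This contradicts Theorem~\ref{thm:lower}(a).
\end{proof}

\section{A hard score estimator from a Gaussian field}\label{sec:hard}

We tilt a Gaussian by a random field whose correlation length is about $d^{1/4}$. At this length, smoothness still allows the tilt to move the mass onto a rare set where the field is high. The estimator reveals the field only near that set. Hiding information in regions of small probability is also the device of~\cite{CCSW26,GTYZ26,XP26}. Here it creates a speed limit, because a query far from all earlier informative queries almost always misses the set.

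\paragraph{The field}
Let $W_0,W_1,\dots$ be independent centered Gaussian fields on $\R^d$ with covariance $e^{-\|y-y'\|^2}$. Define
\[W(y)=\sum_{j\ge0}\sqrt{p_j}\,W_j(2^jy),\qquad p_j=(1-2^{-8})\,2^{-8j}.\]
Then $\Var\,W(y)=1$ and $0\le\Cov(W(y),W(y'))\le e^{-\|y-y'\|^2}$. The terms with $j\ge1$ prevent an algorithm from extrapolating exact observations by analytic continuation.

\begin{lemma}\label{lem:screen}
Let $y_1,\dots,y_N$ be at distance at least $R\ge2$ from $y$. Let $Z$ be any linear combination of the values and first partial derivatives of $W$ at these points. Then
\[|\Cov(Z,W(y))|\lesssim\sqrt N\,d^5e^{-R^2/2}\sqrt{\Var\,Z}.\]
\end{lemma}

\paragraph{The target and the estimator}
For a large absolute constant $C_1$, set
\[\ell=\log d,\qquad\beta=5\sqrt b,\qquad r=C_1(bd\ell)^{1/4},\qquad\Delta=r\ell,\qquad U(x)=W(x/r).\]
Fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $i=1,2$, let $B_i=\{x:\|x\|^2<d(1+i/\ell)\}$. The cutoff $\chi_0(x)=\chi\big(2-\ell(\|x\|^2/d-1)\big)$ is $1$ on $B_1$ and $0$ outside $B_2$. Let $v$ be a uniformly random unit vector, independent of $W$. There are two cases.
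\begin{itemize}
\item \emph{Case I.} Put $g=0$, $S=\emptyset$ and $\kappa_0=1$.
\item \emph{Case II}, for $\ell^5\le\kappa\le d^A$. Put $\kappa_0=\kappa/\ell^4$ and define $t_*$ by $1-\Phi(t_*)=1/\kappa_0$. Set
\[S=\{x:\langle v,x\rangle>t_*\},\qquad g(x)=\log\kappa_0\cdot\chi\big(\ell(\langle v,x\rangle-t_*)\big).\]
\end{itemize}
In Case II, the function $g$ moves half of the mass into the hidden half-space $S$. Define
\begin{equation}\label{eq:instance}
f=\frac{\|x\|^2}2-\beta\chi_0U-g,\qquad \hat f=\frac{\|x\|^2}2-\chi_0\cdot\chi\Big(\frac{4U}\beta-1\Big)\cdot(\beta U+g).
\end{equation}
We have $\hat f=f$ on the open set $T=B_1\cap\{U>\beta/2\}$. If $x\notin B_2$ or $U(x)\le\beta/4$, a query at $x$ gets the \emph{blank answer} $(\|x\|^2/2,-x)$.

\begin{proof}[Proof sketch of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:screen}, a query gets the blank answer, with high probability, unless it lies within $\Delta$ of the region explored so far. This region therefore grows as a tree rooted at $X_0$, with edges of length at most $\Delta$. An independent sample lies at distance more than $\sqrt d$, so about $\sqrt d/\Delta$ rounds are needed. In Case II, the tree must also reach $S$. Up to logarithms, each edge crosses into $S$ with probability at most $\Delta/(\kappa\sqrt d)$. This multiplies the number of queries by $\kappa$.
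\end{proof}

\section{Conclusion and discussion}

Under LSI and smoothness, an $L^2$-accurate score and one data point suffice to generate new data, and in high dimension the cost is $\widetilde\Theta(\kappa d^{1/4})$. The passage from exact to $L^2$-accurate scores therefore changes the dimension dependence from subpolynomial to polynomial, for both queries and rounds.

The results have some limitations. The two bounds match when $d\ge(\kappa/\delta^2)^4$, and we do not know whether the second term in Theorem~\ref{thm:upper} can be removed. The upper bound is for a prescribed running time, so it is not stable in the sense of~\cite{YW22}. In terms of the Lipschitz constant of the estimator, the lower bound is $\widetilde\Omega(\kappa\sqrt{L_s/L})$ over the range covered by Theorem~\ref{thm:lower}. The case $L_s=O(L)$ remains open. So does the joint dependence on $\kappa$ and $d$ for strongly log-concave targets, where acceleration may be possible.

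\begin{thebibliography}{CCSW26}\small
\bibitem[Adl81]{Adl81} S.~L. Adler. Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. \emph{Phys. Rev. D}, 1981.
\bibitem[ACV24]{ACV24} N. Anari, S. Chewi, T.-D. Vuong. Fast parallel sampling under isoperimetry. \emph{COLT}, 2024.
\bibitem[BGL14]{BGL14} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[BPR+13]{BPR13} A. Beskos, N. Pillai, G. Roberts, J.~M. Sanz-Serna, A. Stuart. Optimal tuning of the hybrid Monte Carlo algorithm. \emph{Bernoulli}, 2013.
\bibitem[CCSW26]{CCSW26} D.~Y. Cao, A.~Y. Chen, K. Sridharan, Y. Wu. On the robustness of Langevin dynamics to score function error. arXiv:2603.11319.
\bibitem[C+26]{C26} Chen et al. Preprints on the proximal bouncy particle sampler and on the smoothed Picard method, 2026. Rates as reported in~\cite[Section~1.2]{OAI26}.
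\bibitem[CCL+23]{CCL23} S. Chen, S. Chewi, H. Lee, Y. Li, J. Lu, A. Salim. The probability flow ODE is provably fast. \emph{NeurIPS}, 2023.
\bibitem[CCSW22]{CCSW22} Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.
\bibitem[DNR23]{DNR23} A. Das, D. Nagaraj, A. Raj. Utilising the CLT structure in stochastic gradient based sampling: improved analysis and faster algorithms. \emph{COLT}, 2023.
\bibitem[Dog26]{Dog26} E. Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849.
\bibitem[FYC23]{FYC23} J. Fan, B. Yuan, Y. Chen. Improved dimension dependence of a proximal algorithm for sampling. \emph{COLT}, 2023.
\bibitem[GTYZ26]{GTYZ26} A. Gu, K. Tian, H. Yang, Y. Zhu. The tractability landscape of sampling with inexact scores. arXiv:2607.19004.
\bibitem[GYH+26]{GYH26} W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
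\bibitem[GCC25]{GCC25} S. Gupta, L. Cai, S. Chen. Faster diffusion sampling with randomized midpoints: sequential and parallel. \emph{ICLR}, 2025.
\bibitem[JS03]{JS03} J. Jacod, A.~N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, 2003.
\bibitem[KLV25]{KLV25} F. Koehler, H. Lee, T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. \emph{COLT}, 2025.
\bibitem[KV24]{KV24} F. Koehler, T.-D. Vuong. Sampling multimodal distributions with the vanilla score: benefits of data-based initialization. \emph{ICLR}, 2024.
\bibitem[LT91]{LT91} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[LLT22]{LLT22} H. Lee, J. Lu, Y. Tan. Convergence for score-based generative modeling with polynomial complexity. \emph{NeurIPS}, 2022.
\bibitem[LST21]{LST21} Y.~T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
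\bibitem[OAI26]{OAI26} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
\bibitem[Vyb20]{Vyb20} J. Vyb\'iral. A variant of Schur's product theorem and its applications. \emph{Adv. Math.}, 2020.
\bibitem[WZ26]{WZ26} S. Wang, X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
\bibitem[XP26]{XP26} Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
\bibitem[YW22]{YW22} K.~Y. Yang, A. Wibisono. Convergence of the inexact Langevin algorithm in KL divergence with application to score-based generative models. arXiv:2211.01512.
\bibitem[ZS26]{ZS26} H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
\end{thebibliography}

\appendix

\section{Review of standard results}

\begin{fact}[Proximal sampler, {\cite[Theorem 3]{CCSW22}}]\label{f:prox}
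Let $\nu$ be $\alpha$-LSI, and write $\nu^y(x)\propto\nu(x)e^{-\|x-y\|^2/(2\eta)}$. If $Y_k\sim\N(X_k,\eta I_d)$ and $X_{k+1}\sim\nu^{Y_k}$, then the laws $\rho_k$ of $X_k$ satisfy $H_\nu(\rho_{k+1})\le(1+\alpha\eta)^{-2}H_\nu(\rho_k)$.
\end{fact}

\begin{fact}[Criteria for LSI, \cite{BGL14}]\label{f:lsi}
An $\alpha$-strongly log-concave law is $\alpha$-LSI. An $\alpha$-LSI law has covariance at most $\alpha^{-1}I$. Multiplying its density by a function with values in $[1,\kappa_0]$, and normalizing, gives an $(\alpha/\kappa_0)$-LSI law.
\end{fact}

\begin{fact}[Gaussian inequalities, \cite{LT91,BGL14}]\label{f:gauss}
Let $D$ be locally Lipschitz with $\E_\gamma D=0$. Then $\E_\gamma e^D\le\E_\gamma\exp(\frac{\pi^2}8\|\nabla D\|^2)$. If $D$ is $\varsigma$-Lipschitz, then $\E_\gamma e^D\le e^{\varsigma^2/2}$.
\end{fact}

We also use the Sudakov--Fernique comparison and Borell's inequality for suprema of Gaussian processes~\cite{LT91}.

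\begin{fact}[Adaptive Gaussian conditioning]\label{f:adapt}
Observe a centered Gaussian process $(Z_\theta)$ at indices $\theta_1,\theta_2,\dots$, each a measurable function of the earlier observations. Let $\xi_i$ be the $i$-th observation standardized by its conditional mean and variance, or an independent standard normal if that variance is zero. Then the $\xi_i$ are independent standard normals. Let $\theta$ be a function of the first $j$ observations. Given these observations, $Z_\theta$ is Gaussian, with variance at most its prior variance and with mean $\sum_{i\le j}a_i\xi_i$. Here $\|a\|$ is the $L^2$ norm of the projection of $Z_\theta$ onto the span of $Z_{\theta_1},\dots,Z_{\theta_j}$, computed as if all indices were fixed.
\end{fact}

Fact~\ref{f:adapt} follows by induction. Conditioning on one coordinate leaves a Gaussian process and performs one step of Gram--Schmidt.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

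Throughout, $\Lambda$ exceeds a large absolute constant. The choice of $h$ gives
\begin{equation}\label{eq:small}
h\le1/\Lambda,\qquad h^4d\Lambda^2\le1/100.
\end{equation}
We begin with three auxiliary results.

\begin{lemma}\label{lem:quad}
There is a rule satisfying~\eqref{eq:quad} with $m\lesssim\log^2(1/h)$.
\end{lemma}
\begin{proof}
Let $J=\lceil2\log_2(1/h)\rceil+3$. Split $[0,1]$ into $I_k=[1-2^{-k},1-2^{-k-1}]$ for $0\le k<J$, and $[1-2^{-J},1]$. Use the $J$-point Gauss--Legendre rule on each piece, and mirror the result to $[-1,0]$.

The complex disc concentric with $I_k$, with radius three times its half-length, lies in the unit disc, where $|t^j|\le1$. By Cauchy's estimate, $t^j$ is within $\frac32 9^{-J}$ on $I_k$ of a polynomial of degree $2J-1$. So the error on $I_k$ is at most $3\cdot9^{-J}|I_k|$. The error on the last piece is at most $2^{-J}$. The total is at most $2(3\cdot9^{-J}+2^{-J})\le h^2$.
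\end{proof}

\begin{lemma}\label{lem:absorb}
Let $\zeta\in\R^d$ be a $\varsigma$-Lipschitz function of a standard Gaussian vector, let $\xi\sim\gamma$ be independent of it, and let $\varsigma^2\le\tau/2$. Then
\[\Hel^2\big(\Law(\zeta+\sqrt\tau\xi),\ \N(\E\zeta,\tau I_d)\big)\le d\varsigma^4/\tau^2.\]
\end{lemma}
\begin{proof}
Assume $\tau=1$ and $\E\zeta=0$, and let $\zeta'$ be an independent copy of $\zeta$. The second moment of the density ratio under $\gamma$ is $\E e^{\langle\zeta,\zeta'\rangle}$. Using Fact~\ref{f:gauss} twice,
\[\E e^{\langle\zeta,\zeta'\rangle}\le\E e^{\varsigma^2\|\zeta'\|^2/2}=\E e^{\varsigma\langle\zeta',\xi\rangle}\le\E e^{\varsigma^4\|\xi\|^2/2}=(1-\varsigma^4)^{-d/2}\le e^{d\varsigma^4}.\]
KL divergence is at most the logarithm of this second moment.
\end{proof}

Say that $\mu$ is \emph{dominated} by $\mu'$ if $\E_\mu\varphi\lesssim\E_{\mu'}\varphi+e^{-\Lambda}$ for all measurable $\varphi$ with values in $[0,1]$. Fix $Y$ and $u$, and let $c_\star$ be the unique solution of $c_\star+G(c_\star)=0$. The next estimate is in the spirit of~\cite{FYC23}.

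\begin{lemma}\label{lem:dom}
If $\|c-c_\star\|\le2\Lambda^{-1/2}$, then $\pi$, $\gamma_{c_\star}$ and $\gamma_c$ dominate one another.
\end{lemma}
\begin{proof}
Under either Gaussian, $|\log(\gamma_c/\gamma_{c_\star})|\le C$ with probability at least $1-2e^{-\Lambda}$. So the two Gaussians dominate each other.

Next write $(\pi/\gamma_{c_\star})(c_\star+z)=e^{-D(z)}/\E_\gamma e^{-D}$, with $\E_\gamma D=0$. Then $\nabla D(z)=G(c_\star+z)-G(c_\star)$ has norm at most $h^2\|z\|$. For $|t|\le2\Lambda$, Fact~\ref{f:gauss} and~\eqref{eq:small} give
\[\E_\gamma e^{tD}\le\big(1-\tfrac52t^2h^4\big)^{-d/2}\le2.\]
In particular $1\le\E_\gamma e^{-D}\le2$. The event $\{|D|>1\}$ has probability at most $4e^{-2\Lambda}$ under $\gamma_{c_\star}$. By Cauchy--Schwarz, it has probability at most $3e^{-\Lambda}$ under $\pi$. Outside it, the density ratio lies in $[1/(2e),e]$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ideal}}

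\emph{Stationarity.} If $X_k\sim\nu$, then $X_k\sim\nu^Y$ given $Y$. The map $(x,p)\mapsto(u,w)$ is orthogonal and $x=au+hw$, so $(u,w)\sim\Pi$. The flow~\eqref{eq:ham} preserves $\pi\otimes\gamma$, and~\eqref{eq:diff} preserves $\pi$. The map~\eqref{eq:reflect} is orthogonal and leaves $au+hw$ unchanged, so it preserves $\Pi$. Hence $X_{k+1}\sim\nu$, and the first claim follows by induction.

\emph{Contraction of the inner loop.} Run two copies with the same $Y$, $v$ and Brownian motion. Let $\mathbf d=(\mathbf d_u,\mathbf d_w)$ be their difference. Equations~\eqref{eq:ham} and~\eqref{eq:diff} read
\begin{align}
w_\theta&=w\cos\theta+v\sin\theta-\int_0^\theta\sin(\theta-t)\,G(w_t)\,dt,\label{eq:duhamel}\\
V_t&=e^{-t}V_0-\int_0^te^{t'-t}G(V_{t'})\,dt'+\sqrt2\int_0^te^{t'-t}\,dB_{t'}.\notag
\end{align}
Taking suprema in these equations shows that the two paths stay within $C\|\mathbf d\|$ of each other. The two forces therefore differ by at most $C\lambda h\|\mathbf d\|$, and the difference in $w^+$ is $-e^{-h}\mathbf d_w+O(\lambda h\|\mathbf d\|)$. After~\eqref{eq:reflect}, the new difference is
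\[\mathbf d^+=\mathbf d+h\,(-2\mathbf d_w,\ 2\mathbf d_u-\mathbf d_w)+O\big((\lambda h+h^2)\|\mathbf d\|\big).\]
Let $Q(\mathbf d)=\|\mathbf d_u\|^2+\|\mathbf d_w\|^2-\frac12\langle\mathbf d_u,\mathbf d_w\rangle$, which lies between $\frac34\|\mathbf d\|^2$ and $\frac54\|\mathbf d\|^2$. Its derivative in the direction $(-2\mathbf d_w,2\mathbf d_u-\mathbf d_w)$ is exactly $-Q(\mathbf d)$. Thus $Q(\mathbf d^+)\le(1-h/2)Q(\mathbf d)$ when $\lambda$ and $h$ are below an absolute constant. This fixes $\lambda$.

Start the second copy from $\Pi$, independently of the past given $Y_k$. Its output $X^*_{k+1}$ has law $\nu^{Y_k}$ given $(X_0,Y_0,\dots,Y_k)$. Since $\Pi$ is $(1-\lambda)$-strongly log-concave on $\R^{2d}$, initially $\E\|\mathbf d\|^2\le5d$. After $n$ steps,
\begin{equation}\label{eq:close}
\E\|X_{k+1}-X_{k+1}^*\|\le3\sqrt{\eta d}\,e^{-\Lambda/4}.
\end{equation}

\emph{Mixing.} Compare the sequence $(X_0,Y_0,\dots,Y_K,\hat X)$ with the same sequence for the exact proximal sampler. Each entry after $Y_0$ is some $X_{k+1}$ plus Gaussian noise of variance at least $\sigma^2$. By~\eqref{eq:close}, its conditional law given the earlier entries differs from the exact one by at most $2de^{-\Lambda/4}/\delta$ in expected total variation. Coupling the entries one at a time, the two sequences are within $2(K+1)de^{-\Lambda/4}/\delta\le\delta/8$.

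Now consider the exact sampler, and write $I$ for mutual information. By data processing and Fact~\ref{f:lsi},
\[I(X_0;X_1)\le I(X_0;Y_0)\le\frac{\operatorname{tr}\Cov(\nu)}{2\eta}\le\frac{\kappa d}{2\lambda}.\]
Applying Fact~\ref{f:prox} conditionally on $X_0$ gives $I(X_0;X_{K+1})\le\frac{\kappa d}{2\lambda}e^{-\lambda\Lambda}$. By Pinsker's inequality, $(X_0,\hat X)$ is within $\delta/8$ of $\nu\otimes(\nu*\N(0,\sigma^2I_d))$ when $C_0$ is large.

Finally, $\E_\nu\nabla f=0$, so the translate of $\nu$ by $z$ has KL divergence $\E_\nu[f(X+z)-f(X)]\le L\|z\|^2/2$ from $\nu$. By convexity and Pinsker's inequality, $\TV(\nu*\N(0,\sigma^2I_d),\nu)\le\sigma\sqrt{Ld}/2\le\delta/8$. The three errors sum to less than $\delta/2$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

Since $\Hel^2\le1$, Lemma~\ref{lem:dom} lets us take $w\sim\gamma_{c_\star}$ in place of $w\sim\pi$. Put $\tau=1-e^{-2h}\in[h,2h]$ and $q_i^\star=c_\star+t_i(w-c_\star)+\sqrt{1-t_i^2}\,v$. Define
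\begin{gather*}
\zeta_1=e^{-h}w_\pi-(1-e^{-h})G(w_\pi),\\
\zeta_2=-e^{-h}w-\sum_{i=0}^m\bar\omega_iG(q_i^\star),\qquad
\zeta_3=-e^{-h}w-\sum_{i=0}^m\bar\omega_i\hat G(q_i).
\end{gather*}
Let $P_w^j$ be the law of $\zeta_j+\sqrt\tau\xi$ given $w$, so that $P^3_w=\hat P_w$. By the triangle inequality, it suffices to compare consecutive laws in the list $P_w,P^1_w,P^2_w,P^3_w$.

Let $\bar w_\theta=c_\star+(w-c_\star)\cos\theta+v\sin\theta$. From~\eqref{eq:duhamel},
\[w_\theta-\bar w_\theta=-\int_0^\theta\sin(\theta-t)\big(G(w_t)-G(c_\star)\big)\,dt.\]
As $G$ is $h^2$-Lipschitz, this gives
\begin{equation}\label{eq:arc}
\sup_{0\le\theta\le\pi}\|w_\theta-\bar w_\theta\|\lesssim h^2\big(\|w-c_\star\|+\|v\|\big).
\end{equation}

\emph{Step 1: freezing the force in the diffusion.} Let $\bar V_t$ solve~\eqref{eq:diff} with $G(V_t)$ replaced by $G(w_\pi)$. Then $\bar V_h\sim P_w^1$, and
\[\E\|\bar V_t-w_\pi\|^2\le t^2\,\E\|w_\pi+G(w_\pi)\|^2+2td\lesssim hd\qquad(t\le h).\]
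Here we used $\|w_\pi+G(w_\pi)\|\le2\|w_\pi-c_\star\|$ and~\eqref{eq:arc}. Girsanov's theorem, conditionally on $w_\pi$, gives
\[\E\,\Hel^2(P_w,P_w^1)\le\frac14\int_0^h\E\|G(\bar V_t)-G(w_\pi)\|^2\,dt\lesssim h^6d.\]

\emph{Step 2: quadrature.} By~\eqref{eq:duhamel}, $w_\theta$ is $2$-Lipschitz in $v$, and
\[w_\pi=-w-\int_0^\pi\sin\theta\,G(w_\theta)\,d\theta.\]
So for fixed $w$, both $\zeta_1$ and $\zeta_2$ are $Ch^2$-Lipschitz in $v$. By Lemma~\ref{lem:absorb},
\[\Hel^2\big(P^j_w,\N(\E_v\zeta_j,\tau I_d)\big)\lesssim h^6d\qquad(j=1,2).\]
It remains to compare the two means. Let $\tilde G(y)=G(c_\star+y)-G(c_\star)$, and let $\mathsf T_t\tilde G(y)=\E_v\tilde G(ty+\sqrt{1-t^2}\,v)$ be the Mehler operator. Use~\eqref{eq:arc}, the identity $\bar w_\pi=q_0^\star$, and the substitution $t=\cos\theta$. The constant $G(c_\star)$ cancels because $\sum_i\omega_i=2$. We obtain
\[\E_v[\zeta_1-\zeta_2]=e^{-h}\Big(\sum_{i=1}^m\omega_i\mathsf T_{t_i}-\int_{-1}^1\mathsf T_t\,dt\Big)\tilde G(w-c_\star)+O\big(h^4(\|w-c_\star\|+\sqrt d)\big).\]
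The operator $\mathsf T_t$ multiplies Hermite polynomials of degree $j$ by $t^j$. By~\eqref{eq:quad}, the operator in parentheses has norm at most $h^2$ on $L^2(\gamma)$. Also $\E_\gamma\|\tilde G\|^2\le h^4d$. Hence $\E_w\|\E_v[\zeta_1-\zeta_2]\|^2\lesssim h^8d$, and
\[\E\,\Hel^2(P_w^1,P_w^2)\lesssim h^6d+h^8d/\tau\lesssim h^6d.\]

\emph{Step 3: the score error.} Put $\mathcal E=\hat G-G$, $\bar\eps^2=\E_\pi\|\mathcal E\|^2$, and $w'=z-\hat G(w)$, so that $c=-\hat G(w')$. By joint convexity, $\E\,\Hel^2(P_w^2,P_w^3)\le\E\Theta$, where
\[\Theta=\Theta(w,w',v)=\min\{1,\ \|\zeta_2-\zeta_3\|^2/h\}.\]
For every $y$,
\begin{equation}\label{eq:anchor}
\|\hat G(y)+c_\star\|\le h^2\|y-c_\star\|+\|\mathcal E(y)\|.
\end{equation}
Let $\Gamma=\{y:\|\hat G(y)+c_\star\|\le\Lambda^{-1/2}\}$. Under $\gamma_{c_\star}$, with probability at least $1-e^{-\Lambda}$, the first term in~\eqref{eq:anchor} is at most $h^2(\sqrt d+\sqrt{2\Lambda})\le\frac12\Lambda^{-1/2}$. For the second term, use Lemma~\ref{lem:dom} and then Markov's inequality under $\pi$. This gives
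\[\gamma_{c_\star}(\Gamma^c)\lesssim\Lambda\bar\eps^2+e^{-\Lambda}\le\bar\eps^2/h+e^{-\Lambda}.\]

For $w\in\Gamma$, the conditional law of $w'$ is dominated by $\gamma_{c_\star}$. Hence
\[\E\Theta\lesssim\gamma_{c_\star}(\Gamma^c)+e^{-\Lambda}+\E'\Theta,\]
where under $\E'$ the points $w,w'\sim\gamma_{c_\star}$ and $v\sim\gamma$ are independent. This independence is the purpose of the extra query at $w'$.

Since $\|q_i-q_i^\star\|\le2\|c-c_\star\|$ and $\sum_i\bar\omega_i\le2$, inequality~\eqref{eq:anchor} at $y=w'$ gives
\[\Theta\lesssim h^7\|w'-c_\star\|^2+\min\{1,h^3\|\mathcal E(w')\|^2\}+\sum_{i=0}^m\min\{1,\bar\omega_i\|\mathcal E(q_i)\|^2/h\}.\]
Under $\E'$ and given $w'$, the point $q_i$ has law $\N\big(c_\star+(1-t_i)(c-c_\star),I_d\big)$. If $w'\in\Gamma$, this law is dominated by $\pi$. So is the law of $w'$. Bounding $\Theta$ by $1$ when $w'\notin\Gamma$, we get
\[\E'\Theta\lesssim\gamma_{c_\star}(\Gamma^c)+h^7d+\bar\eps^2/h+me^{-\Lambda}.\]
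Adding the three steps proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}

Write $D_i=\Hel^2(P_i,\hat P_i)$, and let $N$ be the length of the sequence. Let $\varrho_i^2$ be the density of the absolutely continuous part of $\hat P_i$ with respect to $P_i$, with $\varrho_i\ge0$. Put $Z_k=\varrho_1\cdots\varrho_k$ and $Z_0=1$. Under $P$ and given the past, $\E\varrho_i=1-D_i$ and $\E(\varrho_i-1)^2\le2D_i$.

Let $k_*$ be the first $k$ with $|Z_k-1|>\frac12$, or $N$ if there is none. On $\{k\le k_*\}$, the conditional mean of $(Z_k-1)^2-(Z_{k-1}-1)^2$ is at most
\[2Z_{k-1}^2D_k+2Z_{k-1}(1-Z_{k-1})D_k\le5D_k.\]
So $\E_P(Z_{k_*}-1)^2\le5\,\E_P\sum_iD_i$. Since $Z_N^2P\le\hat P$,
\[\TV(P,\hat P)\le\E_P(1-Z_N^2)_+\le2\,\E_P|Z_{k_*}-1|.\]
Cauchy--Schwarz finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Apply Lemma~\ref{lem:chain} to the successive states of the ideal and actual algorithms, including $X_0$ and $\hat X$. Their transitions differ only in the $(K+1)n\lesssim\kappa\Lambda^2/h$ updates of $w$. By Lemma~\ref{lem:ideal}, at each such update the ideal expectation of $\E_\pi\|\hat G-G\|^2$ is $h^2\eta\,\E_\nu\|s-s_\nu\|^2\le h^2\eta\eps^2$. By Lemma~\ref{lem:step}, the squared total variation distance between the two runs is at most
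\[C\kappa\Lambda^2\big(h^5d+\eta\eps^2+mh^{-1}e^{-\Lambda}\big)\lesssim\frac{\delta^2}{\Lambda^3}+\frac{\Lambda^2\eps^2}\alpha+\Lambda^5\Big(\frac{\kappa d}\delta\Big)^2e^{-\Lambda}.\]
For large $C_0$, the distance is therefore at most $\delta/2+C\Lambda\eps/\sqrt\alpha$. Adding the error of the ideal algorithm gives the bound on $\err$. The number of evaluations is $(K+1)n(m+3)\lesssim\kappa\Lambda^4/h$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the notation of Section~\ref{sec:hard}. The dimension $d$ is large in terms of $A$. All $o(1)$ terms are uniform in $b$, $\kappa$ and the algorithm, and $C_A$ denotes constants that depend only on $A$. Since $b\ge\ell^2$, every fixed positive power of $e^{-b}$ is smaller than any power of $1/d$. Define the unnormalized target and a weight by
\[\tilde\nu(dx)=e^{\beta\chi_0U+g-\beta^2/2}\,\gamma(dx),\qquad\mathcal L(x)=e^{\beta U(x)-\beta^2/2}.\]

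\subsection{Proof of Lemma~\ref{lem:screen}}

Take $y=0$. Derivatives of $W$ are $L^2$ limits of difference quotients. So it suffices to treat $Z=\sum_{i=1}^{n'}\mu_iW(y_i)$ with $n'\le N(d+1)$ and $\|y_i\|\ge R'$, for $1\le R'<R$, and then let $R'\uparrow R$. We have
\[\Var\,Z=\sum_jp_j\|\mu\|_j^2,\qquad\|\mu\|_j^2=\sum_{i,k}\mu_i\mu_ke^{-4^j\|y_i-y_k\|^2}.\]
With $\phi(z)=\sum_i\mu_ie^{-z\|y_i\|^2}$, we also have $\Cov(Z,W(0))=\sum_jp_j\phi(4^j)$.

The first step uses the rank argument behind Vyb\'iral's version of Schur's product theorem~\cite{Vyb20}. Fix $j$ and put $\tau=4^j$. Let $\psi_i\in L^2(\R^d)$ be the square root of the density of $\N(y_i,I_d/(4\tau))$. Then $\langle\psi_i,\psi_k\rangle^2=e^{-\tau\|y_i-y_k\|^2}$. The operator $\sum_i\mu_i\psi_i\otimes\psi_i$ thus has Hilbert--Schmidt norm $\|\mu\|_j$ and rank at most $n'$. Its trace norm is at most $\sqrt{n'}\|\mu\|_j$. Pairing it with a multiplication operator gives, for every complex function $\varphi$ with $|\varphi|\le1$,
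\begin{equation}\label{eq:trace}
\Big|\sum_i\mu_i\int\varphi\,\psi_i^2\Big|\le\sqrt{n'}\,\|\mu\|_j\lesssim\sqrt{n'}\,2^{4j}\sqrt{\Var\,Z}.
\end{equation}

Let $\operatorname{Re}z=\frac12$, and choose $j\ge0$ with $2d|z|\le2^j\le4d|z|$. Define $\zeta$ by $1/\zeta=1/z-1/(2\tau)$. Since $\operatorname{Re}(1/z)=1/(2|z|^2)>1/(2\tau)$, we have $\operatorname{Re}\zeta>0$. A Gaussian integral gives
\[\int e^{-\zeta\|x\|^2}\psi_i(x)^2\,dx=\Big(1-\frac z{2\tau}\Big)^{d/2}e^{-z\|y_i\|^2}.\]
The prefactor has modulus at least $\frac12$, because $|z|/(2\tau)\le1/(4d^2)$. By~\eqref{eq:trace},
\[|\phi(z)|\lesssim\sqrt{n'}\,d^4|z|^4\sqrt{\Var\,Z}\qquad\text{on the line }\operatorname{Re}z=\tfrac12.\]
The function $z^{-4}e^{R'^2(z-1/2)}\phi(z)$ is analytic on the half-plane $\operatorname{Re}z\ge\frac12$. It tends to zero at infinity there, since every $\|y_i\|\ge R'$. By the maximum principle,
\[|\phi(4^j)|\lesssim\sqrt{n'}\,d^4\,2^{8j}e^{-R'^2(4^j-1/2)}\sqrt{\Var\,Z}\qquad\text{for all }j\ge0.\]
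Multiply by $p_j\le2^{-8j}$ and sum over $j$. \qed

\subsection{Properties of the instance}

\begin{lemma}\label{lem:instance}
There is an event $\mathcal G$, determined by $(W,v)$ and of probability $1-o(1)$, on which the instance~\eqref{eq:instance} is $b$-accurate, $\tilde\nu(\R^d)\ge\frac12$, and $\nu(T^c)\le e^{-3b}$. Moreover, on $\mathcal G$:
\begin{itemize}
\item in Case I, $\frac23I_d\preceq\nabla^2f\preceq\frac43I_d$ and $(\nu\otimes\nu)\{\|x-x'\|\le\sqrt d\}=o(1)$;
\item in Case II, $L/\alpha\le\kappa$ and $\nu(S)=\frac12+o(1)$.
\end{itemize}
The constants $\alpha$ and $L$ do not depend on $(W,v)$.
\end{lemma}
\begin{proof}
\emph{Regularity of the field.} Let $0\le i\le2$. The process $\nabla^iW_0(y)[\theta,\dots,\theta]$, indexed by $y$ and unit vectors $\theta$, has bounded variance. Its increments have variance at most $C(\|y-y'\|^2+\|\theta-\theta'\|^2)$. Both constants are dimension-free, because the spectral measure of $W_0$ is $\N(0,2I_d)$. Sudakov--Fernique comparison with a linear process gives
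\[\E\sup_{\|y\|\le\rho}\|\nabla^iW_0(y)\|\lesssim(1+\rho)\sqrt d.\]
So on a unit ball, the $j$-th term of $W$ has expected $C^2$ norm at most $C2^{-4j}2^{3j}\sqrt d$. The series converges in $C^2$ locally, almost surely, and $W$ has expected $C^2$ norm at most $C\sqrt d$ on each unit ball. Cover the ball of radius $d$ by $(3d)^d$ unit balls. Borell's inequality and a union bound show that, with probability $1-o(1)$,
\[\|\nabla^iU\|\le M r^{-i}\quad\text{on }B_2\text{ for }i=0,1,2,\qquad M=C\sqrt{d\ell}.\]

\emph{Smoothness and LSI.} For $i=1,2$, we have $\|\nabla^i\chi_0\|\le C(\ell/\sqrt d)^i\le r^{-i}$. Hence $\|\nabla^2(\beta\chi_0U)\|\le4\beta M/r^2\le\frac13$ when $C_1$ is large. This gives the Hessian bounds in Case I. In Case II, $0\le g\le\log\kappa_0$ and $\|g\|_{C^2}\le C_A\ell^3$. By Fact~\ref{f:lsi}, we may take $\alpha=2/(3\kappa_0)$ and $L=C_A\ell^3$, so $L/\alpha\le\kappa$.

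For the estimator, $\Xi(t)=\chi(4t/\beta-1)\beta t$ satisfies $|\Xi(t)|\le\beta|t|$, $|\Xi'|\le C\beta$ and $|\Xi''|\le C$. Since $\beta\le M$ and $r\le M$, the product rule gives
\[\|\nabla^2\hat f\|\le C_A\ell^3M^2/r^2\le\ell^4\sqrt{d/b},\qquad\|s-s_\nu\|\le C_A(\beta+\ell^3)M/r\le d.\]

\emph{Mass outside $T$.} Fix $v$. For every $x$, we have $\E e^{\beta\chi_0(x)U(x)-\beta^2/2}\le1$. Weighting by $\mathcal L(x)$ changes the law of $U(x)$ to $\N(\beta,1)$. Hence
\[\E\,\tilde\nu(T^c)\le\kappa_0\big(\gamma(B_1^c)+e^{-\beta^2/8}\big)\le\kappa_0\big(e^{-d/(8\ell^2)}+e^{-25b/8}\big).\]
By Markov's inequality, $\tilde\nu(T^c)\le\frac12e^{-3b}$ with probability $1-o(1)$.

\emph{Mass inside $B_1$.} Two independent samples of $\gamma$ are within distance $\sqrt d$ with probability at most $e^{-d/16}$. For a fixed set $E\subseteq B_1$, the variable $\tilde\nu(E)$ has mean $\int_Ee^g\,d\gamma$. Its variance is at most
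\[\kappa_0^2\iint\big(e^{\beta^2\Cov(U(x),U(x'))}-1\big)\,d\gamma\,d\gamma\le\kappa_0^2\Big(e^{\beta^2-d/16}+\exp\big(\beta^2e^{-d/r^2}\big)-1\Big)=o(1),\]
because $\beta^2\le25d^{0.9}$ and $d/r^2\ge d^{0.04}$. Thus $\tilde\nu(B_1\setminus S)\to1$ in probability in both cases. In Case II,
\[\kappa_0\big(1-\Phi(t_*+1/\ell)\big)\le\int_Se^g\,d\gamma\le1.\]
The left side tends to $1$, since $t_*\le\sqrt{2A\ell}$. Also $\kappa_0\gamma(B_1^c)\to0$. So $\tilde\nu(B_1\cap S)\to1$ in probability. This proves the claims about $\tilde\nu(\R^d)$, $\nu(T^c)$ and $\nu(S)$. It also gives $\E_\nu\|s-s_\nu\|^2\le d^2e^{-3b}\le\alpha e^{-2b}$.

Finally, in Case I, $\E\,(\tilde\nu\otimes\tilde\nu)\{\|x-x'\|\le\sqrt d\}\le e^{\beta^2-d/16}$. Markov's inequality gives the remaining claim.
\end{proof}

\subsection{The explored region grows slowly}

Fix an algorithm with at most $N\le d^{A+1}$ queries. Extend it arbitrarily, with the same budget, to sequences of answers that come from no instance. Treat its output as one more query, made in a new round. Let $\hat f_0$ be the function $\hat f$ with $g=0$.

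Define the \emph{lazy run} as follows. Start with $\mathcal C=\{X_0\}$. Call a query \emph{near} if it lies in $B_2$ and is within $\Delta$ of the set $\mathcal C$ as it stood at the start of the round. Near queries are answered using $\hat f_0$, and are added to $\mathcal C$ at the end of the round. All other queries get the blank answer. This run does not involve $v$.

Let $\mathcal M$ be the event that some query $x\in B_2$ of the lazy run is not near and has $U(x)>\beta/4$. Let $\PP$ be the law under which $W$, $v$, $X_0\sim\gamma$ and the algorithm's random seed are independent. Define the probability measure $\QQ$ by $d\QQ=\mathcal L(X_0)\,d\PP$.

\begin{lemma}\label{lem:lazy}
$\QQ(\mathcal M)=o(1)$.
\end{lemma}
\begin{proof}
Work under $\PP$, and condition on $X_0$ and the seed. The lazy run can be generated by observing $U$ and $\nabla U$ only at the points of $\mathcal C$, starting with $X_0$. There are at most $n'=(N+2)(d+1)$ scalar observations. Let $\xi\sim\N(0,I_{n'})$ be the vector from Fact~\ref{f:adapt}, padded with independent normals if needed. Then $\PP(\|\xi\|^2>4n')\le e^{-n'/2}\le e^{-d/2}$.

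Consider a query $x\in B_2$ that is not near, and condition on the observations made before its round. They were all made at distance at least $r\ell$ from $x$. Suppose the coordinates of $\xi$ revealed so far have squared norm at most $4n'$. By Fact~\ref{f:adapt} and Lemma~\ref{lem:screen}, $U(x)$ is conditionally Gaussian, with variance at most $1$ and mean at most
\[C\sqrt{N+2}\,d^5e^{-\ell^2/2}\sqrt{4n'}\le1.\]
Since $\beta/4-1\ge\sqrt b$, it exceeds $\beta/4$ with conditional probability at most $e^{-b/2}$.

The weight $\mathcal L(X_0)$ is a function of the first observation. It has mean $1$ and second moment $e^{\beta^2}$. A union bound over the queries, and Cauchy--Schwarz on the event $\{\|\xi\|^2>4n'\}$, give
\[\QQ(\mathcal M)\le(N+1)e^{-b/2}+e^{\beta^2/2-d/4}=o(1).\qedhere\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In the true experiment, we draw $(W,v)$, then $X_0\sim\nu$, and run the algorithm on $\hat f$. On the event
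\[\mathcal G\cap\{X_0\in B_1\setminus S\},\]
the law of this experiment has density $1/\tilde\nu(\R^d)\le2$ with respect to $\QQ$. On $\mathcal G$, the event $X_0\notin B_1$ has conditional probability at most $e^{-3b}$.

\paragraph{Part (b)}
Use Case I. Outside $\mathcal M$, every answer in the lazy run is correct, so the lazy and true runs coincide. In that case an output in $T$ must be near. If the algorithm uses $\mathcal R\le(d/b)^{1/4}/\ell^2$ rounds, a near output is within $(\mathcal R+1)\Delta\le\sqrt d$ of $X_0$.

By Lemma~\ref{lem:lazy} and averaging, there is an instance in $\mathcal G$ on which the event
\[\{\hat X\in T,\ \|\hat X-X_0\|>\sqrt d\}\]
has probability $o(1)$. By Lemma~\ref{lem:instance}, this event has probability $1-o(1)$ under $\nu\otimes\nu$. So $\err\ge1-o(1)$.

\paragraph{Part (a)}
If $\kappa<\ell^5$, the algorithm makes at most $(d/b)^{1/4}/\ell^2$ queries, and part (b) applies. Otherwise use Case II, with one query per round.

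The function $g$ and its gradient vanish outside $S$. So if $\mathcal M$ does not occur and the final set $\mathcal C$ avoids $S$, the lazy and true runs coincide, and $\hat X\notin T\cap S$. We bound the $\QQ$-probability that $X_0\notin S$ while $\mathcal C$ meets $S$. Condition on the lazy run; the vector $v$ remains uniform.

Each point $x$ added to $\mathcal C$ has a parent $x^-$, an earlier point of $\mathcal C$ within distance $\Delta$. The first added point that lies in $S$ has its parent outside $S$. Put $\vartheta=\ell\Delta/\sqrt d=C_1\ell^{9/4}(b/d)^{1/4}$. For that point,
\[\langle v,x-x^-\rangle>\vartheta\qquad\text{or}\qquad t_*<\langle v,x\rangle\le t_*+\vartheta.\]
For a fixed pair $(x,x^-)$, the first event has probability at most $e^{-\ell^2/2}$, by the spherical cap bound.

For the second event we may assume $x\ne0$. The density of $\langle v,x\rangle$ at $t$ is at most $\rho\,e^{-\rho^2t^2/2}$, where $\rho=\sqrt{d-3}/\|x\|$. This expression decreases in $\rho$ when $\rho t\ge1$. Since $x\in B_2$, we have $\rho^2\ge1-3/\ell$. Also $2\le t_*\le\sqrt{2A\ell}$. So for $t\ge t_*$, the density is at most
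\[e^{-(1-3/\ell)t_*^2/2}\le e^{3A}e^{-t_*^2/2}\le C_A\sqrt\ell/\kappa_0,\]
where the last step uses $1-\Phi(t_*)\gtrsim e^{-t_*^2/2}/t_*$. A union bound over the added points, with $N\le\kappa(d/b)^{1/4}/\ell^7$, gives
\[\QQ(X_0\notin S,\ \mathcal C\cap S\ne\emptyset)\le(N+1)\Big(e^{-\ell^2/2}+\frac{C_A\,\ell^{27/4}(b/d)^{1/4}}\kappa\Big)=o(1).\]

By Lemma~\ref{lem:lazy} and averaging, there is an instance in $\mathcal G$ on which the event
\[\{X_0\notin S,\ \hat X\in T\cap S\}\]
has probability $o(1)$. Under $\nu\otimes\nu$, it has probability $\frac14+o(1)$. So $\err\ge\frac15$.

On the same instance, $\rho_0=\nu(\,\cdot\mid S^c)$ satisfies $\rho_0\le3\nu$. Started from $\rho_0$, the output lies in $T\cap S$ with probability $o(1)$, while $\nu(T\cap S)=\frac12+o(1)$. Hence $\TV(\Law(\hat X),\nu)\ge\frac25$. \qed

\end{document}
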